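# Sharp Correlation Thresholds for Effect-Wise Inference in Smoothing Spline ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent covariates, functional ANOVA on a tensor-product Sobolev space delivers univariate rates, up to logarithms, for every main effect and interaction. The usual theory for dependent covariates requires a design density bounded away from zero and infinity, which excludes every correlated Gaussian copula. We determine, up to logarithmic factors, the minimax rates of estimation, pointwise confidence intervals and testing for each effect of every hierarchical model under every nonsingular Gaussian copula. Each rate has a phase transition, located by an explicit generalized eigenvalue. In a two-factor model, an interaction between covariates with copula correlation $r$ keeps the univariate testing exponent if and only if $|r|\le 1/3$, and the univariate estimation exponent if and only if $|r|\le 1/2$. The optimal procedures need no knowledge of the design distribution. In contrast, the ordinary smoothing spline ANOVA estimator loses a power of $n$ under arbitrarily weak correlation, even with oracle tuning. The proofs replace the orthogonality of effects by a stability inequality, which we establish for all nonsingular Gaussian vectors.

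**Key Words:** Effect-wise inference, Gaussian copula, Minimax rate, Phase transition, Smoothing spline ANOVA, Tensor-product Sobolev space

## 1 Introduction

Functional ANOVA writes a regression function as a sum of main effects and interactions. Smoothing spline ANOVA (Gu, 2013) places these effects in a tensor-product Sobolev space, where convergence rates are univariate up to logarithms (Lin, 2000). Cho and Liu (2026) recently carried this benefit to individual effects, obtaining rates, pointwise intervals and Wald-type tests for each of them. Their argument relies on independent covariates, which make the effects orthogonal. Since observed covariates are seldom independent, it is important to know how much correlation these conclusions tolerate.

Classical work permits dependence when the design density is bounded away from zero and infinity (Stone, 1994; Huang, 1998; Lin, 2000). The most common way to correlate uniform covariates is the Gaussian copula, and it violates both bounds at every nonzero correlation. The difficulty is substantive: effects are defined by averaging over the whole cube, while correlated data avoid some of its corners. This extrapolation problem led Hooker (2007) to work with design-dependent effects, whose minimax theory is studied by Ferrere, Bousquet, Gamboa and Loubes (2026). Ferrere, Gamboa and Loubes (2026) treat additive regression under unknown dependent designs.

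Vanishing design densities have been analyzed in other settings. Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014) obtain univariate rates that depend on the order of a zero of the density. Ma, Pathak and Wainwright (2023) show that reweighted kernel ridge regression nearly keeps its usual rate for the whole function when a known likelihood ratio has a finite second moment. For a Gaussian copula, this requires all eigenvalues of the full correlation matrix to exceed $1/2$. Mou et al. (2023) and Pathak, Wainwright and Xiao (2024) give general variational characterizations of minimax risks. To our knowledge, the rates for individual effects in a model with interactions have not been determined for any correlated Gaussian copula.

This paper determines them for every correlation matrix, hierarchical model and effect. Let $m$ be the smoothness order. To each effect $S$ we attach a generalized eigenvalue $\kappa_S\ge1$. Up to logarithms, the minimax squared error and the squared distinguishable rate are, respectively,
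$$
\max\{n^{-2m/(2m+1)},\,n^{-1/\kappa_S}\}
\qquad\text{and}\qquad
\max\{n^{-4m/(4m+1)},\,n^{-1/\kappa_S}\}.
$$
There are therefore three phases. Weak correlation changes neither rate. Moderate correlation slows testing only. Under strong correlation, testing whether an effect is present is as hard as estimating it. A second index governs pointwise intervals. We also prove that a smoothing spline with a single tuning parameter misses the optimal estimation rate throughout the first two phases whenever $\kappa_S>1$.

Two ideas drive the proofs. First, a Gaussian integration-by-parts argument extends Stone's stability inequality to Gaussian copulas, so that only the marginal densities of the terms in the model matter. Second, a multiscale expansion toward the boundary splits each effect into rescaled copies of the classical problem, each with its own effective sample size.

Section 2 sets out the model, the stability inequality and the procedures. Section 3 contains the main results, and Section 4 concludes. All proofs are in the Supplement that follows the references.

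## 2 Model Specification and Reproducing Kernel Hilbert Space Framework

### 2.1 Model Specification

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f^*(X)+\epsilon,\qquad X\in[0,1]^d .$$
The dimension $d$ is fixed, $\epsilon\sim \mathrm N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$ is known. The Gaussian copula with nonsingular correlation matrix $\Sigma$ has density
$$
p_\Sigma(x)=|\Sigma|^{-1/2}\exp\{-\tfrac12 z^\top(\Sigma^{-1}-I)z\},\qquad z_j=\Phi^{-1}(x_j).
$$

**Assumption 1.** The law $P$ of $X$ has a density $p$ such that $p/p_\Sigma$ is bounded away from zero and infinity for some nonsingular $\Sigma$.

Assumption 1 is in force throughout, and $\Sigma=I$ gives the classical condition. Our procedures use neither $p$ nor $\Sigma$, while our lower bounds hold even if both are known. For $T\subseteq\{1,\dots,d\}$, let $\Sigma_T$ be the principal submatrix and $p_T$ the marginal density. Then $p_T$ is comparable to $p_{\Sigma_T}$.

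### 2.2 Tensor Product Reproducing Kernel Hilbert Space

Fix an integer $m\ge2$. Give the Sobolev space $H^m[0,1]$ the squared norm $\sum_{i=0}^{m-1}(\int f^{(i)})^2+\int (f^{(m)})^2$, and let $\|\cdot\|_{\mathcal H}$ be the norm of its $d$-fold Hilbert tensor product. Let $\mathcal A_j$ denote integration over $x_j$, and put $\mathcal A_U=\prod_{j\in U}\mathcal A_j$. As in Cho and Liu (2026), the effect of $f$ indexed by $S$ is
$$f_S=\prod_{j\in S}(id-\mathcal A_j)\,\mathcal A_{S^c}f .$$

A hierarchical model is a collection $\mathbb S\neq\{\emptyset\}$ of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. The model space $\mathcal H$ consists of the functions with $f_T=0$ for $T\notin\mathbb S$. The penalty is $J(f)=\|f\|_{\mathcal H}^2-f_\emptyset^2$, and the parameter space is
$$\Theta=\{f\in\mathcal H: J(f)\le1\}.$$
Other radii reduce to this one by rescaling $Y$.

We write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm and $\|\cdot\|_P$ for the $L_2(P)$ norm. The relation $a_n\asymp b_n$ means equality up to constants, and $a_n\doteq b_n$ means equality up to factors bounded by fixed powers of $\log n$.

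### 2.3 Stability of Effect Subspaces

Correlation destroys the orthogonality of effects. The next result shows that functions of different groups of covariates still admit stable decompositions. Let $L_2(P_T)$ be the subspace of $L_2(P)$ consisting of functions of $x_T$.

**Theorem 1** (Stability under Gaussian Dependence). *There is a constant $C$ such that every $f\in\sum_{T\in\mathbb S}L_2(P_T)$ has a representation*
$$
f=\sum_{T\in\mathbb S}g_T,\qquad g_T\in L_2(P_T),\qquad \sum_{T\in\mathbb S}\|g_T\|_P\le C\|f\|_P. \tag{1}
$$

For densities bounded above and below, this follows from Stone (1994). Chastaing, Gamboa and Prieur (2012) use a weaker lower bound, which still excludes correlated Gaussians (Owen and Prieur, 2017). Il Idrissi et al. (2025) impose a condition on angles between subspaces. The additive Gaussian case is known; see Guo and Zhang (2022). Theorem 1 allows interactions of any order and any nonsingular $\Sigma$.

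### 2.4 Dependence Indices

In the following definitions, $T$ ranges over the nonempty members of $\mathbb S$ that contain $S$:
$$
\kappa_S=\max_{T}\ \max_{0\ne u\in\mathbb R^T}
\frac{(2m-1)|u|^2+u^\top\Sigma_T^{-1}u}{2m|u|^2+|u_{T\setminus S}|^2},
\qquad
\kappa_S^\circ=\max_T\frac{2m-1+1/\lambda_{\min}(\Sigma_T)}{2m+1}. \tag{2}
$$
The vector $u$ is a direction of approach to the boundary of the cube, in normal scores. For a smooth bump placed in that direction, the numerator measures how quickly the data lose sight of it. The denominator measures how quickly its contribution to $f_S$ disappears.

For $S\neq\emptyset$ we have $\kappa_S\ge1$, because $(\Sigma_T^{-1})_{jj}\ge1$. Moreover, $\kappa_S>1$ as soon as $\Sigma_{jj'}\ne0$ for some $j\in S$ and some $j'\ne j$ with $S\cup\{j'\}\in\mathbb S$.

### 2.5 Estimation Procedure

Write $\mathbf y=(Y_i)_{i\le n}$ and $\mathbf f=(f(X_i))_{i\le n}$. The ordinary smoothing spline ANOVA fit $\hat f^\lambda=\mathsf F_\lambda\mathbf y$ minimizes $n^{-1}\sum_i\{Y_i-f(X_i)\}^2+\lambda J(f)$ over $\mathcal H$.

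Our procedures instead balance worst-case bias against noise at the observed design points, in the spirit of Donoho (1994). Let $S\neq\emptyset$. For a linear map $\mathcal M:\mathbb R^n\to L_2([0,1]^S)$ and $q\in\{2,4\}$, define
$$
e_q(\mathcal M)=\sup_{f\in\Theta}\|\mathcal M\mathbf f-f_S\|_2+\sigma\|\mathcal M\|_{(q)},
$$
where $\|\mathcal M\|_{(q)}$ is the $\ell_q$ norm of the singular values. This criterion is convex and does not involve the responses. Let $\mathcal M_q$ minimize it to within $1/n$. We use $\mathcal M_2$ for estimation and $\mathcal M_4$ for testing.

## 3 Effect-Wise Inference with Correlated Covariates

Fix $S\in\mathbb S$, put $k=|S|$, and fix $\alpha\in(0,1/2)$.

### 3.1 Convergence Rates

Let $\mathcal R_{S,n}=\inf_{\hat g}\sup_{f\in\Theta}\mathbb E_f\|\hat g-f_S\|_2^2$, where the infimum is over all estimators.

**Theorem 2** (Effect-Wise Minimax Rate). *For $S\ne\emptyset$,*
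$$
\mathcal R_{S,n}\asymp\Big(\frac{\log^{k-1}n}{n}\Big)^{2m/(2m+1)}\ \text{ if }\kappa_S<1+\frac1{2m},
\qquad
\mathcal R_{S,n}\doteq n^{-1/\kappa_S}\ \text{ otherwise.}
$$
*The estimator $\mathcal M_2\mathbf y$ attains these rates.*

Below the threshold, even the power of the logarithm is the same as under independence. Above it, the rate is set by corners of the cube that hold too little data.

### 3.2 Local Inference: Pointwise Confidence Intervals

Fix $x_S\in(0,1)^S$. Among intervals that cover $f_S(x_S)$ with probability at least $1-\alpha$ for every $f\in\Theta$, let $\mathcal L_{S,n}$ be the infimum of the worst-case expected squared length. Define
$$
s_n^2=\min_{c\in\mathbb R^n}\Big\{\sup_{f\in\Theta}|c^\top\mathbf f-f_S(x_S)|^2+\sigma^2|c|^2\Big\}, \tag{3}
$$
and let $\hat c$ be the minimizer.

**Theorem 3** (Effect-Wise Local Inference). *For $S\neq\emptyset$,*
$$
\mathcal L_{S,n}\asymp n^{-(2m-1)/(2m)}\log^{k-1}n\ \text{ if }\kappa_S^\circ<\frac{2m}{2m-1},
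\qquad
\mathcal L_{S,n}\doteq n^{-1/\kappa_S^\circ}\ \text{ otherwise.}
$$
*For the intercept, $\mathcal L_{\emptyset,n}\asymp n^{-1}$ if $\kappa^\circ_\emptyset<1$, and $\mathcal L_{\emptyset,n}\doteq n^{-1/\kappa^\circ_\emptyset}$ otherwise. The interval $\hat c^\top\mathbf y\pm(1+z_{1-\alpha/2}^2)^{1/2}s_n$ has the required coverage for every $n$ and attains these rates.*

By the classical link between splines and minimax linear estimation (Li, 1982), $\hat c^\top\mathbf y=\hat f^\lambda_S(x_S)$ with $\lambda=\sigma^2/n$, and $s_n^2$ is the corresponding posterior variance of Gu and Wahba (1993). With this tuning and a slight inflation, their Bayesian interval is thus rate-optimal in every phase.

### 3.3 Global Inference: Hypothesis Testing

Consider $\mathrm H_{0,S}:f^*_S=0$. Let $\mathcal D_{S,n}$ be the infimum of those $\rho$ for which some test has level $\alpha$ on $\{f\in\Theta:f_S=0\}$ and power at least $1-\alpha$ on $\{f\in\Theta:\|f_S\|_2\ge\rho\}$. Our Wald-type test rejects when
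$$
\|\mathcal M_4\mathbf y\|_2^2-\sigma^2\|\mathcal M_4\|_{(2)}^2>(1+\sqrt{6/\alpha})\,e_4^2(\mathcal M_4). \tag{4}
$$

**Theorem 4** (Effect-Wise Global Inference). *For $S\ne\emptyset$,*
$$
\mathcal D_{S,n}^2\asymp\Big(\frac{\log^{k-1}n}{n^2}\Big)^{2m/(4m+1)}\ \text{ if }\kappa_S<1+\frac1{4m},
\qquad
\mathcal D_{S,n}^2\doteq n^{-1/\kappa_S}\ \text{ otherwise.}
$$
*The test (4) has level $\alpha$ for every $n$ and attains these rates.*

The first rate is the one Ingster and Sapatinas (2009) found for a uniform design without nuisance effects.

### 3.4 Correlation Thresholds

**Corollary 1.** *(i) Suppose that $S\ne\emptyset$ lies in no larger member of $\mathbb S$, and put $D_S=1/\lambda_{\min}(\Sigma_S)-1$. Then*
$$
\mathcal R_{S,n}\doteq n^{-2m/(2m+\max\{1,D_S\})},\qquad
\mathcal D^2_{S,n}\doteq n^{-2m/(2m+\max\{1/2,D_S\})}.
$$
*(ii) Suppose that the model has no interaction of order above two. Let $r$ be the largest $|\Sigma_{jj'}|$ over the pairs $\{j,j'\}\in\mathbb S$ containing $S$, with $r=0$ if there are none. The power of $n$ is the same as under independence exactly in the following cases.*

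| Effect | Estimation | Confidence interval | Testing |
|---|---|---|---|
| Intercept | – | $r\le\frac12$ | – |
| Main effect | $r^2\le\frac{4m+1}{12m+2}$ | $r\le\frac{4m}{6m-1}$ | $r^2\le\frac{6m+1}{30m+3}$ |
| Interaction | $r\le\frac12$ | $r\le\frac{4m}{6m-1}$ | $r\le\frac13$ |

The number $D_S$ acts as an effective dimension. For a two-factor interaction with correlation $0.9$ it equals $9$, and with $m=2$ the optimal risk is about $n^{-4/13}$ in place of $n^{-4/5}$. Correlation can therefore restore the curse of dimensionality with only two covariates. On the other hand, correlation with covariates that do not interact with $S$ never changes the exponents.

**Remark 1.** The method is not confined to Gaussian copulas. The upper bounds in Theorems 2 and 4 use the design only through (1) and the density bound (S4) below, and (1) is trivial when $\mathbb S$ contains all subsets. For example, the bivariate Clayton density with parameter $\theta>0$ is at least $(x_1x_2)^\theta$. It is of order $x_1^\theta$ when $x_2\in[1/4,3/4]$, so bumps on $[\ell,2\ell]\times[1/4,3/4]$ and on its mirror image give matching lower bounds. In the full two-factor model, both theorems then hold with $\kappa_S=1+\theta/(2m)$.

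### 3.5 Suboptimality of a Single Tuning Parameter

**Theorem 5** (Lower Bound for Smoothing Spline ANOVA). *Let $S\neq\emptyset$ and $1<\kappa_S<2m/(2m-1)$. There are functions $f^*_n\in\Theta$ and a constant $C$ such that, for every fixed $c_0>0$, with probability tending to one under $f_n^*$,*
$$
\inf_{\lambda\ge n^{-c_0}}\|\hat f^\lambda_S-f^*_{n,S}\|_2^2\ \ge\ n^{-2m/(2m+\kappa_S)}\log^{-C}n .
$$

This exceeds $\mathcal R_{S,n}$ by a power of $n$. The infimum is taken after the data are seen, so the bound covers generalized cross-validation and any other selector with values in this range. The effect-wise rates of Cho and Liu (2026) thus do not extend to their estimator under even weak correlation, although other estimators retain them. The center of the cube calls for a large $\lambda$ and the sparse corners for a small one.

## 4 Conclusion

Under Gaussian dependence, the difficulty of inference on an effect is determined by the correlation submatrices of the model terms that contain it. The indices in (2) tell exactly when the univariate exponents survive and what replaces them otherwise.

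We have not determined the logarithmic factors at and beyond the thresholds. Other open directions are adaptation to $m$, a growing number of covariates, and the validity of (1) for further copula families.

---

# Supplement

## S1 Notations

Positive constants $c,C$ may change from line to line and may depend on $d,m,p,\sigma,\alpha,x_S$. The sample size is taken large. We write $\|\mathbf v\|_n^2=|\mathbf v|^2/n$, $\|h\|_n=\|\mathbf h\|_n$, $\delta(x)=\min(x,1-x)$ and $\lambda_0=n^{-1}\log^2n$. For $\mathbf l\in\{0,1,\dots\}^d$, put $|\mathbf l_U|=\sum_{j\in U}l_j$, $|\mathbf l|=\sum_jl_j$, and
$$
\Lambda=\{\mathbf l:l_j\ge1\text{ for all }j\in S\},\qquad
B_{\mathbf l}=2^{-2m|\mathbf l|-|\mathbf l_{S^c}|},\qquad
B^\circ_{\mathbf l}=2^{-(2m+1)|\mathbf l|}.
$$
Rearranging (2) shows that $\kappa_S\le\kappa$ if and only if
$$
u^\top(\Sigma_T^{-1}-I)u\le a|u_S|^2+b|u_{T\setminus S}|^2,\qquad a=2m(\kappa-1),\quad b=a+\kappa, \tag{S1}
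$$
for all $u$ and all $T\in\mathbb S$ containing $S$.

## S2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By equivalence of norms we may take $p=p_\Sigma$ and work with $Z\sim\mathrm N(0,\Sigma)$. Fix $N\ge d$. Let $\mathcal P_T$ be the space of polynomials in $z_T$ of degree at most $N$, and let $W_T$ be the orthogonal complement of $\sum_{U\subsetneq T}\mathcal P_U$ in $\mathcal P_T$. By induction, every $f\in\sum_{T\in\mathbb S}\mathcal P_T$ can be written as $\sum_{U\in\mathbb S}h_U$ with $h_U\in W_U$.

Choose $T$ maximal among the sets with $h_T\ne0$. We claim that $\|h_T\|_P\le C\|f\|_P$, with $C$ independent of $N$. This is clear if $T=\emptyset$, so let $T\neq\emptyset$.

On polynomials in $z_T$, the adjoint of $\partial_j$ under the law of $Z_T$ is $\partial_j^*=(\Sigma_T^{-1}z_T)_j-\partial_j$. These adjoints commute. The relation $\partial_j\partial_j^*-\partial_j^*\partial_j=(\Sigma_T^{-1})_{jj}$ gives
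$$
\|\partial_j^*g\|_P^2=\|\partial_jg\|_P^2+(\Sigma_T^{-1})_{jj}\|g\|_P^2\ge\|g\|_P^2. \tag{S2}
$$
Write $\partial_U=\prod_{j\in U}\partial_j$ and $\partial_U^*=\prod_{j\in U}\partial^*_j$. Inspection of monomials shows that the kernel of $\partial_T$ on $\mathcal P_T$ is $\sum_{U\subsetneq T}\mathcal P_U$. Hence $W_T$ is the range of $\partial_T^*$ on polynomials of degree at most $N-|T|$, and $h_T=\partial_T^*g$ for some polynomial $g(z_T)$. By (S2), $\|\partial_U^*g\|_P\le\|h_T\|_P$ for every $U\subseteq T$.

The residual $\xi=Z_{T^c}-\Sigma_{T^cT}\Sigma_T^{-1}Z_T$ is independent of $Z_T$. In the coordinates $(z_T,\xi)$, the original partial derivative in $z_j$, $j\in T$, becomes $\partial_j+D_j$, where $D_j$ is a fixed directional derivative in $\xi$. By maximality of $T$, the product of these derivatives annihilates every $h_U$ with $U\ne T$. Therefore
$$
\|h_T\|_P^2=\mathbb E[g\,\partial_Th_T]=\mathbb E\Big[g\prod_{j\in T}(\partial_j+D_j)f\Big]=\mathbb E[wf],
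$$
where
$$
w=\sum_{U\subseteq T}(\partial_U^*g)(Z_T)\,\Big(\prod_{j\in T\setminus U}D_j^*\,1\Big)(\xi)
$$
and $D_j^*$ is the adjoint of $D_j$ under the law of $\xi$. The second factors are polynomials that depend on neither $g$ nor $N$. Independence gives $\|w\|_P\le C\|h_T\|_P$, and the claim follows from the Cauchy–Schwarz inequality.

Subtract $h_T$ from $f$ and repeat. After at most $2^d$ steps we obtain (1) for polynomials, uniformly in $N$. For a general $f$, approximate each summand by polynomials and apply (1) to the approximating sums. The resulting components are bounded in the closed subspaces $L_2(P_T)$, and their weak limits along a subsequence satisfy (1). ∎

**Proof of Corollary 1.** In (i), only $T=S$ occurs in (2), so $\kappa_S=1+D_S/(2m)$. Theorems 2 and 4 then give the rates.

In (ii), a pair with absolute correlation $r$ has $\lambda_{\min}=1-r$. This gives the interaction row and, by Theorem 3, the interval column. For a main effect, (S1) reads $\Sigma_T^{-1}\preceq\mathrm{diag}(1+a,1+b)$. After inversion, this is
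$$r^2\le \frac{ab}{(1+a)(1+b)}.$$
Substitute $\kappa=1+1/(2m)$ and $\kappa=1+1/(4m)$. ∎

## S3 Supporting Theoretical Results

### S3.1 An Expansion toward the Boundary

For $l\ge1$, let $t=2^{-l-1}$ and $\mathcal I_l=[t,1-t]$. Let $E_lf$ equal $f$ on $\mathcal I_l$, and extend it by the reflection of Hestenes (1941):
$$
E_lf(x)=\sum_{i=1}^mc_if\big(t+(t-x)/i\big)\quad(x<t),\qquad \sum_{i=1}^m c_i(-1/i)^s=1\quad(0\le s<m).
$$
The right end is treated symmetrically. Let $E_0f$ be the constant equal to the mean of $f$ on $\mathcal I_0=[1/4,3/4]$. Each $E_l$ preserves constants. Uniformly in $l$, it is bounded on $H^m$ and from $L_2(\mathcal I_l)$ to $L_2[0,1]$.

Put $G_0=E_0$ and $G_l=E_l-E_{l-1}$. For $l\ge1$ we have $G_l1=0$, and $G_lf$ vanishes on $\{\delta>2^{-l}\}$. Let $\mathcal V_l$ be the subspace of $H^m$ with this vanishing property.

The $i$th singular value of the embedding $\mathcal V_l\to L_2$ is at most $C(2^li)^{-m}$. For bounded $i$, this is trivial when $l=1$ and follows from Taylor expansion at the inner endpoints when $l\ge2$. For larger $i$, approximate by piecewise polynomials of degree $m-1$ on a uniform partition of the two end intervals.

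Since $f-E_lf\in\mathcal V_{l+1}$, the series $\sum_lG_l$ converges absolutely to the embedding $H^m\to L_2$. The length of the support also gives
$$
|\mathcal AG_lf|\le C2^{-l/2}\|f\|_{L_2(\mathcal I_l)},\qquad |\mathcal AG_lf|\le C2^{-(m+1/2)l}\|f\|_{H^m}.
$$
Set $G_{\mathbf l}=\otimes_jG_{l_j}$ and $H_{U,\mathbf l}=\mathcal A_{U^c}G_{\mathbf l}$. Operator norms multiply under Hilbert tensor products, and $(id-\mathcal A)G_0=0$. Hence
$$
f_S=\sum_{\mathbf l\in\Lambda}\mathcal C_SH_{S,\mathbf l}f,\qquad \mathcal C_S=\prod_{j\in S}(id-\mathcal A_j), \tag{S3}
$$
where $\mathcal C_S$ is a contraction in $L_2$.

**Lemma S1.** *Let $U\subseteq S$, $\mathbf l\in\Lambda$ and $f\in\mathcal H$.*

*(i) If $\mathbf l\ne0$, then $\|H_{U,\mathbf l}f\|_{\mathcal H}^2\le C2^{-(2m+1)|\mathbf l_{U^c}|}J(f)$.*

*(ii) Let $a_1,\dots,a_d\ge0$ be fixed numbers with $\Sigma_T^{-1}-I\preceq\mathrm{diag}(a_j)_{j\in T}$ for all $T\in\mathbb S$ containing $S$. Then*
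$$\|H_{U,\mathbf l}f\|_2^2\le C2^{-|\mathbf l_{U^c}|+\sum_ja_jl_j}\|f\|_P^2 .$$

*Proof.* Part (i) follows by tensorizing the bounds above and using $G_{\mathbf l}1=0$.

For (ii), write $f=\sum_Tg_T$ as in Theorem 1. This identity also holds Lebesgue-almost everywhere. If $l_j\ge1$ for some $j\notin T$, then $G_{\mathbf l}g_T=0$. Every remaining $T$ contains $S$. Since $e^{-z_j^2/2}\ge\Phi(-|z_j|)=\delta(x_j)$, such a $T$ satisfies
$$
p_T(x_T)\ge c\prod_{j\in T}\delta(x_j)^{a_j}. \tag{S4}
$$
On $\prod_j\mathcal I_{l_j}$, the right side is at least $c2^{-\sum_ja_jl_j}$. Finally,
$$\|H_{U,\mathbf l}g_T\|_2^2\le C2^{-|\mathbf l_{U^c}|}\int_{\prod_j\mathcal I_{l_j}}g_T^2\,dx.$$
Combine these bounds and sum over $T$ using (1). ∎

**Lemma S2.** *Let $S\ne\emptyset$, $\mathbf l\in\Lambda$ and $N\ge1$. There is an orthogonal projection $Q_{\mathbf l,N}$ on $L_2([0,1]^S)$, of rank at most $N(1+\log N)^{k-1}$ and equal to zero when $N=1$, such that for all $f\in\mathcal H$,*
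$$
\|(id-Q_{\mathbf l,N})H_{S,\mathbf l}f\|_2^2\le CB_{\mathbf l}N^{-2m}J(f),\qquad
\|H_{S,\mathbf l}f\|_2^2\le CB_{\mathbf l}^{1-\kappa_S}\|f\|_P^2 .
$$

*Proof.* The function $H_{S,\mathbf l}f$ lies in $\otimes_{j\in S}\mathcal V_{l_j}$. The embedding of this space into $L_2$ has singular values at most $C2^{-m|\mathbf l_S|}(\prod_ji_j)^{-m}$, indexed by positive integers $(i_j)_{j\in S}$. Project onto the singular functions with $\prod_ji_j<N$ and apply Lemma S1(i).

For the second bound, apply Lemma S1(ii) with the coefficients in (S1) at $\kappa=\kappa_S$. They satisfy $a=2m(\kappa_S-1)$ and $b-1=(2m+1)(\kappa_S-1)$. ∎

**Lemma S3.** *Fix $\kappa,\beta>0$. For $y\ge2$,*
$$
\sum_{\mathbf l}B_{\mathbf l}^{1/2}\min\{1,(yB_{\mathbf l}^\kappa)^{-\beta/2}\}\le
\begin{cases}Cy^{-\beta/2},&\kappa\beta<1,\\ Cy^{-1/(2\kappa)}\log^dy,&\kappa\beta\ge1.\end{cases}
$$
*The same holds with $B^\circ_{\mathbf l}$ in place of $B_{\mathbf l}$.*

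*Proof.* In the first case, $\sum_{\mathbf l}B_{\mathbf l}^{(1-\kappa\beta)/2}$ is finite. In the second, each term is at most $\min\{B_{\mathbf l}^{1/2},y^{-1/(2\kappa)}\}$. There are $O(\log^dy)$ indices with $|\mathbf l|\le C\log y$, and for large $C$ the others contribute $O(y^{-1/(2\kappa)})$. ∎

### S3.2 The Empirical Norm

**Lemma S4.** *On an event $\mathcal E$ of probability at least $1-n^{-2}$, every $h\in\mathcal H$ satisfies $\|h\|_P^2\le C\{\|h\|_n^2+\lambda_0J(h)\}$.*

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $D\times D$ matrices have norms at most $\tau$ and means summing to the identity, then their sum has an eigenvalue below $1/2$ with probability at most $De^{-1/(8\tau)}$.

Let $V$ be the span of the kernel sections at the grid $\{0,1/n,\dots,1\}^d$, with squared norm $\|h\|_P^2+\lambda_0\|h\|_{\mathcal H}^2$. The kernel is bounded, so the forms $n^{-1}\{h(X_i)^2+\lambda_0\|h\|_{\mathcal H}^2\}$ have norm at most $C\log^{-2}n$. With the stated probability, therefore,
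$$\|h\|_P^2\le2\|h\|_n^2+\lambda_0\|h\|_{\mathcal H}^2\qquad\text{on }V.$$

The $\mathcal H$-orthogonal projection of any $h$ onto $V$ interpolates $h$ on the grid. Since the unit ball of $\mathcal H$ is uniformly Lipschitz, the projection differs from $h$ by at most $C\|h\|_{\mathcal H}/n$ everywhere. The inequality thus extends to $\mathcal H$ up to constants. Finally, $|h_\emptyset|\le\|h\|_n+CJ^{1/2}(h)$. ∎

The normal equations for $\mathsf F_\lambda$ and the Cauchy–Schwarz inequality give, for $\mathbf v\in\mathbb R^n$ and $f\in\mathcal H$,
$$
\|\mathsf F_\lambda\mathbf v\|_n^2+\lambda J(\mathsf F_\lambda\mathbf v)\le\|\mathbf v\|_n^2,\qquad
\|f-\mathsf F_\lambda\mathbf f\|_n^2+\lambda J(f-\mathsf F_\lambda\mathbf f)\le\lambda J(f). \tag{S5}
$$

### S3.3 Functions Used in the Lower Bounds

**Lemma S5.** *For $S\neq\emptyset$ and all small $s>0$, there is $g\in\Theta$ with*
$$\|g\|_P^2\le s,\qquad \|g_S\|_2^2\ge s^{1/\kappa_S}\log^{-C}(1/s).$$
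*For every $S$, the same statement holds with $g_S(x_S)^2$ and $\kappa_S^\circ$ in place of $\|g_S\|_2^2$ and $\kappa_S$.*

*Proof.* Let $T$ and $u$ attain $\kappa_S$. For large $t$, consider the box with sides $[\Phi(tu_j),\Phi(tu_j+1/t)]$, $j\in T$. Its side lengths are $\ell_j\asymp t^{-1}e^{-t^2u_j^2/2}$, and its probability is at most $C\exp(-t^2u^\top\Sigma_T^{-1}u/2)$. Put $\ell_U=\prod_{j\in U}\ell_j$ and
$$
g(x)=c\,\ell_T^{m-1/2}\prod_{j\in T}\varphi_j\big(\{x_j-\Phi(tu_j)\}/\ell_j\big).
$$
Here the $\varphi_j$ are fixed nonzero smooth functions supported in $(0,1)$, with integral zero for $j\in S$ and integral one otherwise.

Because $\mathbb S$ is hierarchical, $g\in\mathcal H$. For small $c$ we have $g\in\Theta$ and
$$
\|g\|_P^2\le\exp\big[-\tfrac{t^2}2\{(2m-1)|u|^2+u^\top\Sigma_T^{-1}u\}\big],
$$
$$
\|g_S\|_2^2\asymp\ell_T^{2m}\ell_{T\setminus S}\ge t^{-C}\exp\big[-\tfrac{t^2}2\{2m|u|^2+|u_{T\setminus S}|^2\}\big].
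$$
Choose $t$ so that the first bound equals $s$.

For the pointwise statement, let $T$ attain $\kappa_S^\circ$, let $u$ be an eigenvector for $\lambda_{\min}(\Sigma_T)$, and give every $\varphi_j$ integral one. For large $t$, each factor with $j\in S$ vanishes at the fixed point $x_j$. Hence $g_S(x_S)^2=c^2\ell_T^{2m+1}$, and the same choice of $t$ completes the proof. ∎

For the interior lower bounds, take compactly supported orthonormal wavelets of class $C^{m+1}$ with $m+1$ vanishing moments. Keep those supported in $[1/4,3/4]$. There are $\asymp2^i$ of them at each level $i\ge i_0$, and they satisfy (Meyer, 1992)
$$
\Big\|\sum_{i,s}c_{is}\psi_{is}\Big\|_{H^m}^2\le C\sum_{i,s}2^{2mi}c_{is}^2,\qquad
\sum_s\langle h,\psi_{is}\rangle^2\le C2^{-2mi}\|h\|_{H^m}^2 . \tag{S6}
$$
For $S\ne\emptyset$, let $\Psi$ be the vector of their products over $j\in S$ whose levels sum to $\nu$. It has $D\asymp2^\nu\nu^{k-1}$ orthonormal entries, each equal to its own $S$-effect. Since $p_S$ is bounded on $[1/4,3/4]^S$,
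$$
J(\theta^\top\Psi)\le C2^{2m\nu}|\theta|^2,\qquad \|\theta^\top\Psi\|_P^2\le C|\theta|^2,\qquad \sup_x|\Psi(x)|^2\le CD. \tag{S7}
$$

The Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is $n\|f-f'\|_P^2/(2\sigma^2)$. If $g\in\Theta$ and $\|g\|_P^2\le C/n$, the laws under $0$ and $\eta g$ are therefore within $C\eta$ in total variation. For a small fixed $\eta$, Le Cam's two-point argument gives
$$
\mathcal R_{S,n}\ge c\|g_S\|_2^2,\qquad \mathcal D_{S,n}^2\ge c\|g_S\|_2^2,\qquad \mathcal L_{S,n}\ge c\,g_S(x_S)^2. \tag{S8}
$$
The last bound holds because, under $f=0$, a valid interval contains both $0$ and $\eta g_S(x_S)$ with probability at least $1-2\alpha-C\eta$.

## S4 Proofs of Theorems 2–5

### S4.1 Proof of Theorems 2 and 4

**Part 1: bounding the criterion.** Put $\kappa=\kappa_S$ and
$$
\beta=\frac{2m}{2m+2/q},\qquad n_q=\frac n{(1+\log n)^{2(k-1)/q}},\qquad t_{\mathbf l}=n_qB_{\mathbf l}^\kappa,\qquad N_{\mathbf l}=\max\{1,t_{\mathbf l}^{\beta/(2m)}\}.
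$$
The number $t_{\mathbf l}$ is the effective sample size of the $\mathbf l$th term in (S3). Consider the undersmoothed spline followed by a finite filter:
$$
\mathcal M=A\mathsf F_{\lambda_0},\qquad A=\sum_{\mathbf l\in\Lambda:\,t_{\mathbf l}>1}\mathcal C_SQ_{\mathbf l,N_{\mathbf l}}H_{S,\mathbf l}.
$$
Let $\Delta=\sum_{\mathbf l\in\Lambda}B_{\mathbf l}^{1/2}\min\{1,t_{\mathbf l}^{-\beta/2}\}$. By (S3) and Lemma S2, $\|f_S-Af\|_2\le C\Delta$ on $\Theta$.

On $\mathcal E$, (S5) gives $\|f-\mathsf F_{\lambda_0}\mathbf f\|_P^2\le C\lambda_0$ for $f\in\Theta$. Lemma S2, followed by Lemma S3 with $\beta=1$ and $y=n$, yields
$$
\|A(f-\mathsf F_{\lambda_0}\mathbf f)\|_2\le C\lambda_0^{1/2}\sum_{t_{\mathbf l}>1}B_{\mathbf l}^{(1-\kappa)/2}\le Cn^{-1/(2\kappa)}\log^{d+1}n .
$$

On the same event, $\|\mathsf F_{\lambda_0}\mathbf v\|_P^2\le C|\mathbf v|^2/n$. The norm $\|\cdot\|_{(q)}$ is at most the operator norm times the rank to the power $1/q$. The $\mathbf l$th summand of $\mathcal M$ therefore has squared $\|\cdot\|_{(q)}$ norm at most
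$$CN_{\mathbf l}^{2/q}B_{\mathbf l}/t_{\mathbf l}=CB_{\mathbf l}t_{\mathbf l}^{-\beta}.$$
Hence $\|\mathcal M\|_{(q)}\le C\Delta$. Bounding $\Delta$ by Lemma S3, we obtain on $\mathcal E$
$$
e_q^2(\mathcal M_q)\le\begin{cases}Cn_q^{-\beta},&\kappa\beta<1,\\ n^{-1/\kappa}\log^Cn,&\kappa\beta\ge1.\end{cases} \tag{S9}
$$
In the first case we used that $n^{-1/\kappa}$ is smaller than $n^{-\beta}$ by a power of $n$. For $q=2$ and $q=4$, these are the rates of Theorems 2 and 4.

**Part 2: upper bounds.** Given the design, the risk of $\mathcal M_2\mathbf y$ is at most $e_2^2(\mathcal M_2)$. This quantity is always bounded by a constant, as comparison with $\mathcal M=0$ shows. The event $\mathcal E^c$ thus contributes $O(n^{-2})$, and the upper bound of Theorem 2 follows.

For the test, put $e=e_4(\mathcal M_4)$ and $\mu=\|\mathcal M_4\mathbf f\|_2$. Given the design, the left side of (4) has mean $\mu^2$ and variance
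$$
2\sigma^4\|\mathcal M_4\|_{(4)}^4+4\sigma^2|\mathcal M_4^*\mathcal M_4\mathbf f|^2\le2e^4+4e^2\mu^2 .
$$
Under the null, $\mu\le e$, and Chebyshev's inequality gives level $\alpha$. In general, $\mu\ge\|f_S\|_2-e$, so the conditional power is at least $1-\alpha/2$ once $\|f_S\|_2\ge Ce$. Now apply (S9).

**Part 3: lower bounds.** Lemma S5 with $s=1/n$, together with (S8), gives the lower bound $n^{-1/\kappa}\log^{-C}n$ in both theorems.

For the remaining bounds, use $f_\varepsilon=\tau\varepsilon^\top\Psi$ with $\varepsilon\in\{\pm1\}^D$, and let $\eta$ be a small constant.

For estimation, choose $2^{2m\nu}D\asymp n$ and $\tau^2=\eta/n$. By (S7), $f_\varepsilon\in\Theta$, and neighboring sign vectors have Kullback–Leibler divergence at most $C\eta$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $\mathcal R_{S,n}\ge cD/n$, which is the first rate in Theorem 2.

For testing, choose $2^{2m\nu}\sqrt D\asymp n$ and $\tau^2=\eta/(n\sqrt D)$. Again $f_\varepsilon\in\Theta$. Put
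$$\Gamma=(\tau/\sigma)^2\sum_i\Psi(X_i)\Psi(X_i)^\top.$$
By (S7) and $D\le n$,
$$\mathbb E\|\Gamma\|_{(2)}^2\le C\tau^4(n^2D+nD^2)\le C\eta^2 .$$
Given the design, the likelihood ratio of the uniform mixture over $\varepsilon$ against $f=0$ has second moment $\mathbb E\exp(\varepsilon^\top\Gamma\varepsilon')$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Since $\cosh t\le e^{t^2/2}$, replacing each sign vector in turn by a standard Gaussian vector can only increase this moment. When $\|\Gamma\|_{(2)}<1$, it is therefore at most
$$\det(I-\Gamma^2)^{-1/2}\le(1-\|\Gamma\|_{(2)}^2)^{-1/2}.$$
For small $\eta$, Markov's inequality now shows that the mixture is at total variation distance less than $1-2\alpha$ from the null. Hence $\mathcal D_{S,n}^2\ge D\tau^2=\eta\sqrt D/n$, which is the first rate in Theorem 4. ∎

### S4.2 Proof of Theorem 3

**Part 1: coverage.** Given the design, $\hat c^\top\mathbf y$ is Gaussian. Its bias $b$ and standard deviation $v$ satisfy $b^2+v^2\le s_n^2$. Thus
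$$|b|+z_{1-\alpha/2}v\le(1+z_{1-\alpha/2}^2)^{1/2}s_n,$$
which gives the coverage.

**Part 2: length.** Write $Lf=f_S(x_S)$ and $\kappa=\kappa_S^\circ$. At an interior point, $\sum_lG_lf$ is a finite sum equal to $f$. Consequently,
$$
Lf=\sum_{\mathbf l\in\Lambda}\sum_{U\subseteq S}(-1)^{|S\setminus U|}(H_{U,\mathbf l}f)(x_U).
$$
A term vanishes unless $2^{-l_j}\ge\delta(x_j)$ for all $j\in U$. We discard the vanishing terms, so that $|\mathbf l_U|\le C$. Apply Lemma S1 with every $a_j$ equal to $\max_T1/\lambda_{\min}(\Sigma_T)-1$. For $h=H_{U,\mathbf l}f$, this gives
$$
\|h\|_{\mathcal H}^2\le CB^\circ_{\mathbf l}J(f)\quad(\mathbf l\neq0),\qquad \|h\|_2^2\le C(B^\circ_{\mathbf l})^{1-\kappa}\|f\|_P^2. \tag{S10}
$$

For $U\ne\emptyset$, multiply $h$ by a fixed smooth product cutoff that equals one at $x_U$ and vanishes near the boundary. Let $\phi_N(h)$ be the Fourier series of the product at $x_U$, restricted to frequencies $v$ with $\prod_j(1+|v_j|)\le N$. There are $O(N\log^{k-1}(2N))$ such frequencies, so the Cauchy–Schwarz inequality yields
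$$
\phi_N(h)^2\le CN\log^{k-1}(2N)\|h\|_2^2,\qquad
|h(x_U)-\phi_N(h)|^2\le CN^{1-2m}\log^{k-1}(2N)\|h\|_{\mathcal H}^2 .
$$
For $U=\emptyset$, set $\phi_N(h)=h$.

Put $t_{\mathbf l}=n(B^\circ_{\mathbf l})^\kappa$. Define $Af$ by dropping the terms with $t_{\mathbf l}<1$ from the expansion of $Lf$, and replacing evaluation by $\phi_N$, with $N=t_{\mathbf l}^{1/(2m)}$, in the others. Then $A1=L1$. Let $\|A\|$ be the norm of $A$ with respect to $\|\cdot\|_P$. By (S10),
$$
\sup_{f\in\Theta}|Lf-Af|+\frac{\|A\|}{\sqrt n}\le C(\log n)^{(k-1)_+/2}\sum_{\mathbf l}(B^\circ_{\mathbf l})^{1/2}\min\{1,t_{\mathbf l}^{-\beta/2}\}, \tag{S11}
$$
where $\beta=(2m-1)/(2m)$ if $S\neq\emptyset$ and $\beta=1$ if $S=\emptyset$.

Choose $w\in L_2(P)$ with $Af=\mathbb E[w(X)f(X)]$ and $\|w\|_P=\|A\|$. In (3), try the weights
$$c_i=\{w(X_i)-(\mathsf P_n-P)w\}/n,$$
where $\mathsf P_n$ is the empirical measure. They satisfy $\mathbb E|c|^2\le C\|A\|^2/n$. With $f_0=f-f_\emptyset$,
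$$
c^\top\mathbf f-Af=(\mathsf P_n-P)(wf_0)-\{(\mathsf P_n-P)w\}\,\mathsf P_nf_0 .
$$
Let $\mathcal K_J$ be the bounded reproducing kernel associated with $J$. The supremum of the first term over $\Theta$ is the Hilbert norm of the centered average of $w(X_i)\mathcal K_J(X_i,\cdot)$, so its second moment is at most $C\|A\|^2/n$. The same bound holds for the second term, because $f_0$ is uniformly bounded on $\Theta$.

Thus $\mathbb Es_n^2$ is at most a constant times the square of (S11). Lemma S3 gives the upper bounds.

**Part 3: lower bounds.** Lemma S5 and (S8) give $n^{-1/\kappa}\log^{-C}n$. For the intercept, the constant function $g=n^{-1/2}$ gives $n^{-1}$.

For $S\neq\emptyset$, take a smooth compactly supported $\varphi$ with $\varphi(0)=1$ and $\int\varphi=0$. Define
$$
g(y)=\sum_{i_j\ge i_0,\ \sum_ji_j=\nu}\ \prod_{j\in S}\varphi\big(2^{i_j}(y_j-x_j)\big),
$$
with $i_0$ large enough to keep the support in the interior. For each derivative of $\varphi$, the $L_2$-normalized dilates have inner products $O(2^{-|i-i'|/2})$, so their Gram matrix is bounded. Tensorization gives
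$$
g_S(x_S)\asymp\nu^{k-1},\qquad\|g\|_P^2\le C2^{-\nu}\nu^{k-1},\qquad J(g)\le C2^{(2m-1)\nu}\nu^{k-1}.
$$
Choose $2^{2m\nu}\asymp n$, divide $g$ by the square root of the last bound, and apply (S8). The result is $\mathcal L_{S,n}\ge cn^{-(2m-1)/(2m)}\log^{k-1}n$. ∎

### S4.3 Proof of Theorem 5

Put $\kappa=\kappa_S$ and $\lambda_*=n^{-2m\kappa/(2m+\kappa)}$, so that
$$\lambda_*^{1/\kappa}=n^{-1}\lambda_*^{-1/(2m)}=n^{-2m/(2m+\kappa)}.$$
The upper bound on $\kappa$ gives $n\lambda_*\ge n^c$, and in particular $\lambda_*\ge\lambda_0$.

Let $f_n^*=g$ be the function in Lemma S5 with $s=\lambda_*\log^{-K}n$, where $K$ is a large constant. We condition on a design in $\mathcal E$ with $\|g\|_n^2\le s\log n$. Such designs have probability tending to one.

**Part 1: fixed $\lambda\ge\lambda_*$.** For $h=\mathsf F_\lambda\mathbf v$, Lemma S4 and (S5) give $\|h\|_P\le C\|\mathbf v\|_n$ and $J(h)\le\|\mathbf v\|_n^2/\lambda_*$. Bound each term of (S3) by the smaller of the two bounds in Lemma S2, with $N=1$. Lemma S3, with $\beta=1$ and $y=1/\lambda_*$, then gives
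$$
\|(\mathsf F_\lambda\mathbf v)_S\|_2\le C\lambda_*^{1/(2\kappa)-1/2}(\log^dn)\|\mathbf v\|_n. \tag{S12}
$$
Hence
$$\frac{\|(\mathsf F_\lambda\mathbf g)_S\|_2}{\|g_S\|_2}\le(s/\lambda_*)^{(\kappa-1)/(2\kappa)}\log^Cn,$$
with $C$ independent of $K$. Since $\kappa>1$, this ratio is below $1/2$ for large $K$.

By (S12), the component of $\hat f_S^\lambda$ in the direction of $g_S$ is Gaussian with variance at most $C\lambda_*^{1/\kappa}\log^{2d}n/(n\lambda_*)$. This is smaller than $\|g_S\|_2^2$ by a power of $n$. Therefore $\|\hat f_S^\lambda-g_S\|_2\ge\|g_S\|_2/4$ outside an event of probability at most $\exp(-n^c)$.

**Part 2: fixed $\lambda\le\lambda_*$.** Choose $2^\nu\asymp\varepsilon\lambda_*^{-1/(2m)}$, with $\varepsilon$ a small constant. Let $W$ be the span of the level-$\nu$ wavelets in one coordinate of $S$, multiplied by one fixed wavelet in each other coordinate of $S$.

For $v\in W$ with $\|v\|_2=1$, put $h=v-\mathsf F_{\lambda_*}\mathbf v$. By (S5), (S6) and Lemma S4,
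$$J(h)\le C2^{2m\nu},\qquad\|h\|_P\le C\varepsilon^m.$$
The second bound in (S6) then gives $|\int hv\,dx_S|\le C$ for every $x_{S^c}$. Splitting the cube into $[\eta,1-\eta]^d$ and its complement, we obtain
$$
|\langle h_S,v\rangle|=\Big|\int hv\,dx\Big|\le C_\eta\varepsilon^m+C\eta .
$$
Choose $\eta$ and then $\varepsilon$ so that this is at most $1/2$. Then $\langle(\mathsf F_{\lambda_*}\mathbf v)_S,v\rangle\ge1/2$, and the Cauchy–Schwarz inequality gives
$$
\mathrm{Var}\langle\hat f_S^{\lambda_*},v\rangle\ge\frac{\sigma^2}{4n\|v\|_n^2}. \tag{S13}
$$

Let $R$ denote evaluation at the design points followed by centering, as a map from $(\{f\in\mathcal H:f_\emptyset=0\},J)$ to $(\mathbb R^n,\|\cdot\|_n)$. The nonconstant part of $\hat f^\lambda$ is
$$(R^*R+\lambda)^{-1}R^*\mathbf y. \tag{S14}$$
Its covariance is $\sigma^2n^{-1}R^*R(R^*R+\lambda)^{-2}$, which is nonincreasing in $\lambda$. Thus (S13) holds for every $\lambda\le\lambda_*$.

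The form $\|\cdot\|_n^2$ has trace at most $C\dim W$ on $W$. Hence $\|v\|_n^2\le2C\|v\|_2^2$ on a subspace of dimension $D'\asymp2^\nu$. The projection of $\hat f_S^\lambda$ onto that subspace is Gaussian with covariance at least $(c/n)I$. Its probability of lying in a given ball is at most its maximal density times the volume of the ball. For a small constant $c'$, this gives
$$
\mathbb P\big(\|\hat f_S^\lambda-g_S\|_2^2\le c'D'/n\big)\le e^{-D'},\qquad D'/n\asymp\lambda_*^{1/\kappa}.
$$

**Part 3: uniformity in $\lambda$.** The derivative of (S14) in $\lambda$ has norm at most $\lambda^{-3/2}\|\mathbf y\|_n$. Hence
$$\|\hat f_S^\lambda-\hat f_S^{\lambda'}\|_2\le C|\lambda^{-1/2}-\lambda'^{-1/2}|\,\|\mathbf y\|_n .$$
A grid of mesh $1/n$ in $\lambda^{-1/2}\in(0,n^{c_0/2}]$ has polynomially many points. By a union bound, the conclusions of Parts 1 and 2 hold at all of them with probability tending to one. The discretization error is $O_{\mathbb P}(1/n)$, which is negligible relative to $\lambda_*^{1/(2\kappa)}\log^{-C}n$. ∎
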